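# Symmetric Nash Equilibria of Large Wireless Games in the Mean Field Scaling: Convergence and Puiseux Expansions in the Number of Users

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study power and queue control games with finitely many receivers, user classes, states and actions. The population is proportional to $N$, and interference is normalized by $N$. We assume that fading is light tailed, that each user is silent with probability bounded away from zero, and that rewards lie in an analytic class containing the Shannon rate. No uniqueness, monotonicity, potential or nondegeneracy is assumed. We prove that beyond a threshold, the set of exact class-symmetric Nash equilibria keeps the same topological type, supports and active constraints. This set converges along the full sequence at a polynomial rate. Every point of its limit is approached by exact equilibria having an asymptotic expansion in fractional powers of $1/N$. The limit is determined by finitely many finite-size corrections to the mean field game. For finite-state, finite-horizon games with analytic, population-dependent transitions and private observations, we prove convergence and finite determination for symmetric $N^{-k}$-equilibria with $k$ large. Exact equilibria can fail to converge when the rewards are only smooth.

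## I. Introduction

Transmitters in a large wireless network choose their powers from local information, and each choice changes the interference seen by the others. Nash equilibrium is the usual description of the resulting operating point. Since the population is large and varies, a designer needs to know how this point depends on the number of users.

For a fixed population, power control on the fading multiple access channel is studied in [1]. Equilibria of constrained Markov games with independent states are constructed in [2]. In [3], Narayanan and Theagarajan let the population grow in such a game. They find policies which are exact equilibria for all large $N$, called infinitely invariant Nash equilibria (IINE), through a finite hierarchy of linear programs. Their argument uses the fact that the signal to interference and noise ratio (SINR) of every user tends to zero.

A network which keeps the SINR at a useful level must increase its processing gain with its load [4]. This is the scaling of mean field power control [5]. Convergence of equilibria to a mean field limit is known under monotonicity [6]. Without it, compactness arguments describe limits along subsequences [7], [8]. In [9], it is shown that some mean field equilibria are not limits of exact equilibria. The selected equilibrium has been identified for a two-state model [10], for linear quadratic potential games [11], and for submodular potential games with generic initial data [12]. These results concern continuous-time models, and each uses the special structure of its game.

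However, interference games with several receivers need not be monotone or have a potential. Even two identical channels can give a continuum of mean field equilibria (Section VI). We ask what remains of the invariance found in [3] in this setting. Under assumptions (A1)–(A3) below, we show that the whole set of class-symmetric equilibria becomes invariant up to homeomorphism and converges (Theorem 6). Its limit is given by a hierarchy which terminates, as the hierarchy of [3] does (Theorem 5). We also characterize the policies which are exactly invariant (Theorem 7).

The hierarchy in [3] resembles sensitive discount optimality [13], [14], with $1/N$ in place of the discount rate. This suggests looking for a version in $N$ of the theorem of Bewley and Kohlberg [15], which expands the value of a discounted stochastic game in a Puiseux series. Semialgebraic and o-minimal geometry have been applied to the discount rate [16], to perturbations of a finite game [17], and to Poisson games [18]. The difficulty here is that $N$ is an integer which counts the players. The payoffs are polynomials of growing degree. Their expansions in $1/N$, of the kind studied in [19], can diverge.

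Our main step shows that the exact payoffs are values at $1/N$ of a function definable in the o-minimal structure of van den Dries and Speissegger [20]. That structure has also been used for divergent series in quantum field theory [21]. For termination of the hierarchy we use the o-minimality results of [22], [23].

*Notations:* $d_H$ is the Hausdorff distance. The dot product is extended bilinearly to complex vectors. The letter $C$ denotes constants which may change from line to line. Logarithms are natural.

## II. System model

There are finitely many classes of users. Class $c$ has $m_cN$ users, where $m_c$ is a positive integer. Each user controls its own finite Markov chain, for instance a channel and a queue, and observes only its own states and actions. As in [2], [3], we identify a stationary policy with its occupation measure $z_c(s)$ on the state-action pairs $s$. The balance equations and the average power and queue constraints define a nonempty polytope $\mathcal Z_c$ of probability vectors. We put $\mathcal Z=\prod_c\mathcal Z_c$.

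Interference takes values in a closed convex cone $\mathcal C\subset\mathbb R^d$ which contains no line and has an interior point $\mathbf e$. For $d$ single-antenna receivers or channels, $\mathcal C=\mathbb R_+^d$. For antenna arrays, $\mathcal C$ is a product of cones of positive semidefinite matrices and $\mathbf e$ is the identity.

A user of class $c$ in the pair $s$ produces an interference vector with law $\nu_{c,s}$ on $\mathcal C$, independently of the other users. Under $z_c$, its interference $X_c$ thus has law $\sum_s z_c(s)\nu_{c,s}$. A user of class $c$ sees
$$Y_c^N=\frac1N\sum_b\ \sum_{j=1}^{m_bN-1_{\{b=c\}}}X_{b,j},$$
where the $X_{b,j}$ are independent copies of $X_b$. In the pair $s$ it earns $r_{c,s}(Y_c^N)$.

For $0\le\beta<\pi/2$, let
$$\Omega_\beta=\bigcup_{|\alpha|\le\beta}e^{i\alpha}\big(\operatorname{int}\mathcal C+i\mathbb R^d\big),\qquad \Omega=\bigcup_{\beta<\pi/2}\Omega_\beta .$$
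When $\mathcal C=\mathbb R_+$, the set $\Omega$ is the slit plane $\mathbb C\setminus(-\infty,0]$.

**Definition 1** (Sectorial reward). A function $r:\mathcal C\to\mathbb R$ is *sectorial* if $r(y)=H(y+\sigma\mathbf e)$ for some $\sigma>0$ and some holomorphic $H$ on $\Omega$ with the following property. There is an integer $m\ge0$ such that $|H(w)|\le C_\beta(1+|w|)^m$ on each $\Omega_\beta$.

We make three assumptions.

- **(A1)** There is $\kappa>0$ with $\int e^{\kappa|x|}\nu_{c,s}(dx)<\infty$ for all $c,s$.
- **(A2)** There is $\eta>0$ with $\mathbb P(X_c=0)\ge\eta$ for all $c$ and all $z_c\in\mathcal Z_c$.
- **(A3)** Every $r_{c,s}$ is sectorial.

Quantized, Rayleigh and Rician fading satisfy (A1). In the queueing model of [3], (A2) holds if the zero channel gain has positive probability. It also holds if fewer than one packet arrives per slot on average, since each slot with nonzero interference removes a packet.

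The usual smooth functions of the SINR satisfy (A3). To see this, let $N_0>0$ be the noise variance, $p>0$ the power and $h\neq0$ the channel vector. Put $\sigma=N_0/2$ and $w=y+\sigma I$. The SINR is
$$\gamma=p\,h^*(N_0I+y)^{-1}h=p\,h^*(\sigma I+w)^{-1}h .$$
For $w\in\Omega_\beta$ and a suitable $|\alpha|\le\beta$, the Hermitian part of $e^{-i\alpha}(\sigma I+w)$ is at least $(\sigma\cos\beta)I$. Hence $|\gamma|\le p|h|^2/(\sigma\cos\beta)$ and $|\arg\gamma|<\pi/2+\beta$. It follows that $\log(1+\gamma)$, $(1-e^{-\gamma})^L$ for positive integers $L$, and $\operatorname{erfc}\sqrt\gamma$ are sectorial. So is the average of $\log(1+\gamma)$ over a fading vector $h$ with finite second moment. Polynomials are sectorial, and the class is closed under sums and products.

## III. Problem Formulation

Suppose that the users of each class $c$ follow $z_c$. A single user of class $c$ which changes to $v_c$ earns the average reward $\sum_s v_c(s)\,\mathbb E_z\,r_{c,s}(Y_c^N)$. We sum over classes and define
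$$T_N(v,z)=\sum_{c,s}v_c(s)\,\mathbb E_z\,r_{c,s}(Y_c^N),\qquad G_N(z)=\max_{v\in\mathcal Z}T_N(v,z)-T_N(z,z).\tag{1}$$
Thus $G_N(z)$ is the sum over classes of the largest gain from a unilateral deviation.

**Definition 2** (Equilibrium). The sets of class-symmetric $\delta$-Nash equilibria and exact Nash equilibria are
$$\mathcal E_N(\delta)=\{z\in\mathcal Z:G_N(z)\le\delta\},\qquad \mathcal E_N=\mathcal E_N(0).$$

All equilibria in this paper are class-symmetric.

## IV. Existence of Nash equilibria and expansion of the rewards

The function $T_N$ is continuous and is linear in $v$. By Kakutani's theorem, $\mathcal E_N$ is nonempty. We now describe how $T_N$ depends on $N$.

**Definition 3** (Analytic expansion). Let $\mathcal Z$ be a polytope. Continuous functions $T_N$ on $\mathcal Z^2$ have an *analytic expansion* if, for every $k$ and uniformly on $\mathcal Z^2$,
$$T_N(v,z)=\sum_{j=0}^k l^j(v,z)N^{-j}+O(N^{-k-1}),\tag{2}$$
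where near each point of $\mathcal Z^2$ all the $l^j$ are given by real power series converging on a common polydisc.

An expansion of an ordered field is *o-minimal* if every definable subset of the line is a finite union of points and intervals [24]. Definable sets are closed under finite unions, complements and projections. We write $\mathbb R_{\mathcal G}$ for the o-minimal structure of [20]. The facts we use about it are stated in the appendices.

**Theorem 4** (Definable interpolation). *Assume (A1)–(A3). There are $\varepsilon_0>0$ and a continuous function $T(\varepsilon,v,z)$ on $[0,\varepsilon_0]\times\mathcal Z^2$, linear in $v$ and definable in $\mathbb R_{\mathcal G}$, such that*
$$T(1/N,v,z)=T_N(v,z)\qquad\text{for all }N\ge1/\varepsilon_0 .$$
*The $T_N$ have an analytic expansion, and (2) holds for $T$ with $\varepsilon$ in place of $1/N$.*

The coefficients are found by Taylor expansion at the mean interference $\bar y=\sum_bm_b\mathbb EX_b$. The first two are
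$$l^0=\sum_{c,s}v_c(s)\,r_{c,s}(\bar y),$$
$$l^1=\sum_{c,s}v_c(s)\Big[\tfrac12\sum_bm_b\operatorname{tr}\big(\operatorname{Cov}(X_b)\nabla^2r_{c,s}(\bar y)\big)-\mathbb EX_c\cdot\nabla r_{c,s}(\bar y)\Big].\tag{3}$$
In general, $l^k$ uses the first $k+1$ moments of the interference.

The series (2) can diverge, so $T$ need not be analytic at $\varepsilon=0$. For example, let $NY$ be binomial with parameters $N$ and $1/2$. Then
$$\mathbb E\,(1+Y)^{-1}=N\int_0^\infty e^{-Nu}\tau'(u)\,du,\qquad\text{where } e^{-\tau(u)}\big(1+e^{-\tau(u)}\big)=2e^{-u}.$$
The expansion is $\sum_j\tau^{(j+1)}(0)N^{-j}$. If it converged, $\tau$ would be a nonconstant entire function omitting every zero of $1+e^{-\tau}$. This contradicts Picard's theorem.

## V. Games with a large number of users

Let $G^k(\varepsilon,z)$ be the gap defined as in (1) from the truncated reward $\sum_{j\le k}\varepsilon^jl^j(v,z)$. Adapting the terminology of [3], we define the set of *$k$-sensitive equilibria* as
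$$\mathcal S^k=\big\{z\in\mathcal Z:\ G^k(\varepsilon,z_\varepsilon)=o(\varepsilon^k)\text{ for some }z_\varepsilon\in\mathcal Z\text{ with }z_\varepsilon\to z\text{ as }\varepsilon\downarrow0\big\}.$$
This set depends only on $l^0,\dots,l^k$. The set $\mathcal S^0$ consists of the mean field equilibria, and $\mathcal S^{k+1}\subseteq\mathcal S^k$. We put $\mathcal S=\bigcap_k\mathcal S^k$.

**Theorem 5** (Termination of the hierarchy). *Let $T_N$ be any functions with an analytic expansion on the square of a polytope $\mathcal Z$. Suppose that $\mathcal E_N\ne\emptyset$ for all $N$. Then $\mathcal S$ is nonempty and compact, and there is an integer $M$ such that for all integers $k\ge M$,*
$$\mathcal S^k=\mathcal S\qquad\text{and}\qquad d_H\big(\mathcal E_N(N^{-k}),\mathcal S\big)\to0 .$$

An expansion alone does not determine the exact equilibria, because an error smaller than every power of $1/N$ can break a tie. Theorem 4 excludes this effect and leads to our main result.

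**Theorem 6** (Invariance and convergence of exact equilibria). *Assume (A1)–(A3). There are $N^*$, $M$ and $a,C>0$ such that the following hold.*

1. *For all $N,N'\ge N^*$, some homeomorphism of $\mathcal Z$ maps every face of $\mathcal Z$ onto itself and maps $\mathcal E_N$ onto $\mathcal E_{N'}$.*
2. *For all $N\ge N^*$ and $z\in\mathcal Z$, we have $\operatorname{dist}(z,\mathcal E_N)\le CN\,G_N(z)^{1/M}$.*
3. *We have $\mathcal S=\mathcal S^M$, and $d_H(\mathcal E_N,\mathcal S)\le CN^{-a}$ for all $N\ge N^*$.*
4. *For each $z\in\mathcal S$, there are exact equilibria $z(N)\in\mathcal E_N$, an integer $q\ge1$ and vectors $a_j$ with the asymptotic expansion*
$$z(N)\sim z+\sum_{j\ge1}a_jN^{-j/q}.$$

A face of $\mathcal Z$ records which state-action pairs are unused and which constraints are tight. By part 1, the patterns occurring at equilibrium stop changing at $N^*$. So do the number of equilibria and the number of their connected components. By part 3, a mean field equilibrium which is approached along some subsequence is approached along the full sequence. The equilibria selected in this way are exactly those in $\mathcal S^M$.

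We call $z$ an *IINE* if $z\in\mathcal E_N$ for all large $N$. Starting from $\mathcal B^{-1}(z)=\mathcal Z$, define the nested linear programs
$$\mathcal B^k(z)=\arg\max\{l^k(v,z):v\in\mathcal B^{k-1}(z)\}.$$

**Theorem 7** (Characterization of IINE). *Assume (A1)–(A3). There is an integer $M_0$ such that the following are equivalent for every $z\in\mathcal Z$: (i) $z\in\mathcal E_N$ for infinitely many $N$; (ii) $z$ is an IINE; (iii) $z\in\mathcal B^{M_0}(z)$.*

Theorem 5 also applies when interference affects the state transitions, as it does when failed packets stay in the queue. Consider the following *coupled game* with $N+1$ identical users, finitely many states and actions, and finitely many time slots. The initial states are i.i.d. Let $\mu$ be the empirical distribution of the state-action pairs in slot $n$. A user in the pair $s$ earns $r_n(s,\mu)$. It moves to state $x$ with probability $P_n(x\mid s,\mu)$, conditionally independently of the others.

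A policy is a randomized function of the user's own past states and actions, so the policies form a product of simplices $\mathcal Z$. Let $T_N(v,z)$ be the expected total reward of a user playing $v$ while all others play $z$.

**Theorem 8** (Coupled dynamics). *Suppose that all $r_n$ and $P_n$ are real analytic in $\mu$ on a neighborhood of the simplex. Then the conclusions of Theorem 5 hold for the coupled game.*

This result does not use (A1)–(A3). It concerns $N^{-k}$-equilibria, and we do not claim convergence of exact equilibria in the coupled game.

## VI. Examples

### A. Selection from a continuum

Consider two identical orthogonal channels and two classes of $N$ users, with received powers $x_1>x_2>0$. Each user is active with probability $p\in(0,1)$. An active user of class $c$ chooses channel 1 with probability $(1+u_c)/2$. It earns $g_c(y)=\log(1+x_c/(N_0+y))$, where $y$ is the interference on its channel.

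Put $b=x_1u_1+x_2u_2$. The mean field equilibria equalize the two channels, so $\mathcal S^0$ is the whole segment $\{b=0\}$. Let $\bar y=p(x_1+x_2)/2$ and $w=N_0+\bar y$, and define
$$\lambda_c=\frac{1-p}2\Big(\frac1w+\frac1{w+x_c}\Big),\qquad \Theta=2-\frac{(1-p)(x_1-x_2)^2}{2(w+x_1)(w+x_2)} .$$
By (3), the advantage of channel 1 for class $c$ is
$$D_c=p|g_c'(\bar y)|\Big[-b+\frac{x_cu_c+\lambda_c(x_1^2u_1+x_2^2u_2)}N+O(b^2+N^{-2})\Big].$$
Near the segment we have $|u_1|<1$, so equilibrium for large $N$ requires $D_1=0$. For each $u_2$ this equation has a solution $u_1$, by the intermediate value theorem. Every solution has $b=O(1/N)$, and eliminating $b$ gives
$$D_2=\frac{p|g_2'(\bar y)|}{N}\big(\Theta x_2u_2+O(1/N)\big).$$

The point $(0,0)$ is always an equilibrium, by symmetry. If $\Theta<0$, every equilibrium has $u_2=O(1/N)$, so $\mathcal S=\{(0,0)\}$. If $\Theta>0$, the only further equilibria have $u_2=\pm1$, and both signs occur. Then
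$$\mathcal S=\{(0,0),\ (-x_2/x_1,1),\ (x_2/x_1,-1)\}.$$
For $(x_1,x_2,p,N_0)$, the values $(99,1,\frac1{50},1)$ give the first case and $(2,1,\frac12,\frac14)$ give the second. At an equilibrium with $u_2=1$,
$$u_1=-\frac{x_2}{x_1}\Big(1+\frac{1+\lambda_1(x_1-x_2)}N\Big)+O(N^{-2}).$$
These policies keep moving with $N$. Hence the homeomorphism in Theorem 6 cannot in general be the identity.

### B. Smoothness is not enough

**Theorem 9** (Nonconvergence). *There is a game with $C^\infty$ rewards, satisfying (A1) and (A2), in which no sequence $z(N)\in\mathcal E_N$ converges.*

*Proof.* The $N$ users of class 1 have no choice and produce interference $0$ or $1$ with equal probabilities. The users of class 2 produce none, and choose between the rewards $f(Y)$ and $0$. Here $NY$ is binomial with parameters $N$ and $1/2$.

For $j\ge2$, let $\psi_j\ge0$ be smooth and positive exactly on $(\frac12+3^{-j},\frac12+2\cdot3^{-j})$. Put $e_j(N)=\mathbb E\psi_j(Y)$. Stirling's formula gives $e_i(N)=o(e_j(N))$ for $i<j$.

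Inductively, choose $c_j>0$ so that $\|c_j\psi_j\|_{C^j}\le2^{-j}$ and $c_je_j(N_i)\le4^{i-j}c_ie_i(N_i)$ for $i<j$. Then choose $N_j$, larger than all earlier $N_i$, with $\sum_{i<j}c_ie_i(N_j)<c_je_j(N_j)/3$. The function $f=\sum_j(-1)^jc_j\psi_j$ is smooth, and $\mathbb Ef(Y)$ has sign $(-1)^j$ at $N=N_j$. Along this subsequence the equilibrium is unique and alternates between the two actions. ∎

## VII. Conclusions

Under (A1)–(A3), the class-symmetric equilibria of a large interference game have a fixed structure beyond a threshold. They converge at a polynomial rate, and finitely many corrections in $1/N$ determine the limit. The proofs give no explicit values for $N^*$, $M$ or $a$, and they do not treat equilibria in which users of one class behave differently. We leave open whether exact equilibria converge for all real analytic rewards, and whether they converge in the coupled game.

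## Appendix A. Proof of Theorem 4

We use the following result of [20]; see also [25, Section 4] and [26, Theorem A].

**Fact A.** *The structure $\mathbb R_{\mathcal G}$ is o-minimal and polynomially bounded. As $\varepsilon\downarrow0$, a definable function of $\varepsilon$ is either eventually zero or asymptotic to $a\varepsilon^q$ with $a\neq0$ and $q$ rational. Further, let $R>0$ and $\phi'\in(\pi/2,\pi)$, let $V$ be a polydisc with real center, and put*
$$W_n=\{0<|\varepsilon|<R,\ |\arg\varepsilon|<\phi'\}\cup\{|\varepsilon|<R/(n+1)\}.$$
*Suppose that $f_n$ is holomorphic on $W_n\times V$, real at real points, and bounded by $C\lambda^n$ with $\lambda<1$. Then $\sum_{n\ge0}f_n$ is definable for small $\varepsilon\ge0$ and real $z$ near the center of $V$.*

Series of this form were introduced by Tougeron [27]. The two lemmas used below are proved after the theorem.

*Proof of Theorem 4.* It suffices to treat a single term $\mathbb E_zr(Y)$, where $r=r_{c,s}$ and $Y=Y_c^N$. Let $\mathcal C^*$ be the dual cone, and let $\Delta=\{\omega\in\mathcal C^*:\omega\cdot\mathbf e=1\}$, which is compact. By Lemma 1,
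$$r(y)=P(y+\sigma\mathbf e)\int_\Delta\int_0^\infty e^{-\sigma\rho-\rho\,\omega\cdot y}\chi(\rho,\omega)\,d\rho\,d\omega .\tag{4}$$
Here $P$ is a polynomial and $d\omega$ is a finite measure. The function $\chi$ is holomorphic for $\operatorname{Re}\rho>0$, and $|\chi|\le C_\beta|\rho|^{d-1}$ when $|\arg\rho|\le\beta<\pi/2$.

Fix $z^0\in\mathcal Z$. We shall choose a small $\delta>0$, then an angle $\phi\in(\pi/2,\pi/2+\delta/2]$, and then a small $\delta'\in(0,\delta]$. Let $V$ be the complex polydisc of radius $\delta'$ about $z^0$, and let
$$D=\{|\tau|<2\delta\}\cup\{\tau\ne0:|\arg\tau|<2\delta\}.$$
All estimates below are uniform in $\omega\in\Delta$.

*Step 1: The phase.* For $\tau\in D$, $z\in V$ and nonzero multi-indices $\gamma$ of bounded order, put
$$L_b(\tau)=1+\sum_sz_b(s)\int(e^{-\tau\omega\cdot x}-1)\,\nu_{b,s}(dx),\qquad L_{b,\gamma}(\tau)=\sum_sz_b(s)\int x^\gamma e^{-\tau\omega\cdot x}\,\nu_{b,s}(dx).$$
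By (A1), these functions are bounded and holomorphic when $\delta$ is small. Each is within $O(\delta)$ of its value at $(\tau^+,z^0)$, where $\tau^+=\max(\operatorname{Re}\tau,0)$. On the disc this follows from (A1). On the sector it follows from
$$|e^{-\tau u}-e^{-u\operatorname{Re}\tau}|\le u|\operatorname{Im}\tau|e^{-u\operatorname{Re}\tau}\le\tan2\delta\qquad(u\ge0).$$
By (A2), $L_b(\tau^+)\ge\eta$ at $z^0$. So $\operatorname{Re}L_b\ge\eta/2$ on $D\times V$ for small $\delta$, and
$$U(\tau)=\sigma\tau-\sum_bm_b\log L_b(\tau)$$
is holomorphic there, with $U(0)=0$. At $(\tau^+,z^0)$, the derivative $U'$ is real and at least $\sigma$. Hence there is a constant $B$, independent of small $\delta$, such that on $D\times V$,
$$\operatorname{Re}U'\ge\sigma/2,\qquad |U'|,|U''|\le B,\qquad |U(\tau,z)-U(\tau,z^0)|\le B\delta'|\tau| .\tag{5}$$

*Step 2: An exact formula.* Let $\varepsilon=1/N$ and $z\in\mathcal Z$. The transform $\mathcal M(t)=\mathbb Ee^{-t\cdot Y}$ satisfies
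$$\mathcal M(\rho\omega)=\prod_bL_b(\varepsilon\rho)^{m_bN-1_{\{b=c\}}},\qquad \mathbb E\big[P(Y+\sigma\mathbf e)e^{-t\cdot Y}\big]=P(\sigma\mathbf e-\nabla_t)\mathcal M(t).$$
At $t=\rho\omega$, a derivative of $\log\mathcal M$ of order $j\ge1$ is a sum over $b$. Each term is $\varepsilon^{j-1}(m_b-\varepsilon1_{\{b=c\}})$ times a polynomial in the ratios $L_{b,\gamma}/L_b$, evaluated at $\varepsilon\rho$. Thus (4) and Fubini's theorem give
$$\mathbb E_zr(Y)=\int_\Delta\int_0^\infty I\,d\rho\,d\omega,\qquad I=e^{-U(\varepsilon\rho)/\varepsilon}A(\varepsilon,\varepsilon\rho)\chi(\rho,\omega).\tag{6}$$
The amplitude $A(\varepsilon,\tau)$ is $1/L_c$ times a fixed polynomial in $\varepsilon$ and these ratios. It is bounded and holomorphic for $|\varepsilon|<1$, $\tau\in D$ and $z\in V$.

*Step 3: Continuation to a sector wider than $\pi$.* For $0<|\varepsilon|\le\delta'$ and $|\arg\varepsilon|\le\phi$, let $\Lambda_\varepsilon$ be the ray
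$$\arg\rho=-(1-\delta/\phi)\arg\varepsilon .$$
On this ray, $|\arg\rho|\le\pi/2-\delta/2$. We claim that for some $c_0>0$, all $z\in V$ and all $\rho\in\Lambda_\varepsilon$,
$$\operatorname{Re}\big(U(\varepsilon\rho)/\varepsilon\big)\ge c_0|\rho| .\tag{7}$$

First take $z=z^0$. By conjugation we may assume $\beta=\arg\varepsilon\ge0$. Then $\tau=\varepsilon\rho$ has argument $\theta=\delta\beta/\phi\in[0,\delta]$. Integrate $U'$ from $0$ to $\operatorname{Re}\tau$, and then vertically to $\tau$. By (5), for small $\delta$,
$$\operatorname{Re}U(\tau)\ge(\sigma\cos\theta-B\sin\theta)|\tau|\ge\tfrac\sigma2|\tau|,\qquad \operatorname{Im}U(\tau)\ge\tfrac\sigma2|\tau|\sin\theta .$$
The left side of (7) equals $(\cos\beta\operatorname{Re}U+\sin\beta\operatorname{Im}U)/|\varepsilon|$. For $\beta\le\pi/4$, it is at least $\sigma|\rho|/4$. For $\pi/4\le\beta\le\phi$, it is at least
$$\big(\tfrac\sigma4\sin\tfrac\delta4-B(\phi-\tfrac\pi2)\big)|\rho| .$$
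Choose $\phi$ so that the bracket is positive. The last bound in (5) then gives (7) on $V$ for small $\delta'$.

Define $F(\varepsilon,z)=\int_\Delta\int_{\Lambda_\varepsilon}I\,d\rho\,d\omega$. By (7), $F$ is bounded. Since $|U'|\le B$, the bound (7) persists with $c_0/2$ when the ray is turned through a small angle. By Cauchy's theorem, one fixed ray can therefore be used near any given $\varepsilon$. Hence $F$ is holomorphic in $(\varepsilon,z)$.

*Step 4: Approximation on shrinking discs.* Suppose $|\varepsilon\rho|\le\delta'$. By (5),
$$U(\varepsilon\rho,z)/\varepsilon=\rho\big(U'(0,z^0)+O(\delta')\big),\qquad U'(0,z^0)\ge\sigma .$$
After decreasing $\delta'$ and $c_0$, the bound (7) thus also holds whenever $|\varepsilon\rho|\le\delta'$ and $|\arg\rho|\le\pi/2-\delta/2$, for any argument of $\varepsilon$. Put
$$R_n=\frac{\delta'}{n+1},\qquad Q_n(\varepsilon,z)=\int_\Delta\int_0^nI\,d\rho\,d\omega .$$
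Since $U(0)=0$, the function $Q_n$ is holomorphic near $\{|\varepsilon|\le R_n\}\times V$. For $|\varepsilon|\le R_{n+1}$, we get $|Q_{n+1}-Q_n|\le C(n+1)^de^{-c_0n}$.

Now let $|\varepsilon|\le R_n$ and $|\arg\varepsilon|\le\phi$. Deform $[0,n]$ into a segment of $\Lambda_\varepsilon$ followed by an arc of $|\rho|=n$. Then $F-Q_n$ consists of the integrals over this arc and over the rest of $\Lambda_\varepsilon$. The bound (7) holds on both, so $|F-Q_n|\le C(n+1)^de^{-c_0n}$.

*Step 5: Conclusion.* The functions $F$ and $Q_n$ commute with complex conjugation. Lemma 2 gives $F=\sum_nf_n$ as in Fact A. So $F$ is continuous up to $\varepsilon=0$ and definable near $(0,z^0)$. For real $\varepsilon>0$ and $z\in\mathcal Z$, it is the integral in (6), which does not depend on $z^0$. A finite cover of $\mathcal Z$ now gives the function $T$.

By Cauchy's inequalities, the $j$th Taylor coefficient of $f_n$ in $\varepsilon$ is at most $C_j\lambda^n(n+1)^j$ on $V$. For $0\le\varepsilon<R$, the remainder after order $k$ is at most $C_k\lambda^n((n+1)\varepsilon)^{k+1}$. For $\varepsilon\le R/(2n+2)$ this is the usual Taylor estimate. For larger $\varepsilon$ it follows by bounding $f_n$ and its first $k+1$ terms separately. Summing over $n$ gives (2), with all coefficients holomorphic on $V$. ∎

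**Lemma 1.** *Every sectorial reward has a representation (4) with the stated properties, and $\chi$ is real for real $\rho$.*

*Proof.* Choose a basis $\ell_1,\dots,\ell_d$ of $\mathbb R^d$ inside $\mathcal C^*$. Put $P(w)=\prod_j(1+\ell_j\cdot w)^{m+2}$ and $H_1=H/P$. On $\Omega_\beta$ we have $|\arg(\ell_j\cdot w)|<\pi/2+\beta$, so $|1+\ell_j\cdot w|\ge c_\beta(1+|\ell_j\cdot w|)$ with $c_\beta>0$. Hence
$$|H_1(w)|\le C_\beta\prod_j(1+|\ell_j\cdot w|)^{-2}\qquad\text{on }\Omega_\beta .\tag{8}$$
For $t\in\mathbb R^d$ and $a\in\operatorname{int}\mathcal C$, let
$$\varphi(t)=(2\pi)^{-d}\int_{\mathbb R^d}H_1(a+i\xi)e^{t\cdot(a+i\xi)}d\xi .$$
By (8) and Cauchy's theorem in each coordinate $\ell_j\cdot w$, this does not depend on $a$. Moreover $|\varphi(t)|\le Ce^{t\cdot a}$, with $C$ independent of $a$.

Letting $a\to0$ shows that $\varphi$ is bounded. If $t\notin\mathcal C^*$, choose $a$ with $t\cdot a<0$ and scale it to infinity; this gives $\varphi(t)=0$. Fourier inversion now yields
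$$H_1(a)=\int_{\mathcal C^*}e^{-t\cdot a}\varphi(t)\,dt .$$
The function $H$ is real on $\operatorname{int}\mathcal C$ by the identity theorem, so $\varphi$ is real.

Write $t=\rho\omega$ and $dt=\rho^{d-1}d\rho\,d\omega$. This gives (4) with $\chi=\rho^{d-1}\varphi(\rho\omega)$. Taking $a=\mathbf e/\rho$ and rescaling $\xi$, we obtain
$$\chi(\rho,\omega)=\frac1{(2\pi)^d\rho}\int_{\mathbb R^d}H_1\Big(\frac{\mathbf e+i\xi}\rho\Big)e^{1+i\omega\cdot\xi}d\xi .$$
If $|\arg\rho|\le\beta$, the argument of $H_1$ lies in $\Omega_\beta$. By (8), this formula is holomorphic for $\operatorname{Re}\rho>0$ and is bounded by $C_\beta|\rho|^{d-1}$. ∎

The next lemma is a parameter version of the classical Cauchy–Heine argument; compare [27].

**Lemma 2.** *Let $R_n=R_0/(n+1)$, $\pi/2<\phi'<\phi<\pi$ and $0<\lambda<1$. Let $F$ be bounded and holomorphic on $\{0<|\varepsilon|\le R_0,\ |\arg\varepsilon|\le\phi\}\times V$. Let $Q_n$ be holomorphic on $\{|\varepsilon|\le R_n\}\times V$, with $Q_0=0$. Suppose that these functions commute with conjugation, and that*
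$$|F-Q_n|\le C\lambda^n,\qquad |Q_{n+1}-Q_n|\le C\lambda^n$$
*on the common domains. Then $F=\sum_nf_n$ for $0<|\varepsilon|<R_0/2$ and $|\arg\varepsilon|<\phi'$, with $f_n$ as in Fact A and $R=R_0/2$.*

*Proof.* Let $\Gamma_n$ be the positively oriented boundary of the union of the sector on which $F$ is given and the disc $|\zeta|\le R_n$. Let $g_n=Q_n$ on the arc $\{|\zeta|=R_n,\ |\arg\zeta|\ge\phi\}$, and $g_n=F$ on the rest of $\Gamma_n$. Put
$$F_n(\varepsilon,z)=\frac1{2\pi i}\int_{\Gamma_n}\frac{g_n(\zeta,z)}{\zeta-\varepsilon}\,d\zeta,\qquad f_0=F_0,\qquad f_n=F_n-F_{n-1}.$$
Each $f_n$ is holomorphic on $W_n\times V$ and real at real points, and $f_0$ is bounded.

For $n\ge1$, let $A_n=\{R_n\le|\zeta|\le R_{n-1},\ |\arg\zeta|\ge\phi\}$. Its distance from $W_n$ is at least a constant times $R_n$. So for $\varepsilon\in W_n$, the integral of $Q_{n-1}(\zeta,z)/(\zeta-\varepsilon)$ around $A_n$ vanishes. Consequently, $f_n$ is a sum of Cauchy integrals of $F-Q_{n-1}$ over the two radial sides of $A_n$, and of $Q_n-Q_{n-1}$ over its inner arc. These curves have length $O(R_n)$. Hence $|f_n|\le C\lambda^n$.

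Finally, fix $\varepsilon$ in the smaller sector and take $n$ large. Apply Cauchy's formula to $F$ on $\{R_n\le|\zeta|\le R_0,\ |\arg\zeta|\le\phi\}$. It shows that $F-F_n$ consists of Cauchy integrals of $F$ and $Q_n$ over arcs of radius $R_n$. The $Q_n$ are uniformly bounded, by telescoping. So $F_n\to F$. ∎

## Appendix B. Proof of Theorem 5

Let $\mathbb K=\bigcup_q\mathbb R((t^{1/q}))$ be the field of formal real Puiseux series, ordered so that $t$ is a positive infinitesimal. Every positive element of $\mathbb K$ exceeds some power of $t$. We use two published results.

**Fact B** ([22, Example 3.3(4) and Theorem 3.4.3], building on [23]). *The field $\mathbb K$ is o-minimal when equipped with all functions $\sum_{j\ge0}t^jf_j$ on $[-1,1]^n$, where the $f_j$ are real power series converging on a common polydisc of radius greater than one.*

In particular, a continuous definable function attains its extrema on a nonempty closed bounded definable set [24, Chapter 6].

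**Fact C** ([28]). *With its restricted analytic functions, $\mathbb K$ is an elementary extension of the o-minimal structure $\mathbb R_{\rm an}$.*

Thus a first-order statement about $\varepsilon$ in $\mathbb R_{\rm an}$, with real parameters, holds at $\varepsilon=t$ if and only if it holds for all small real $\varepsilon>0$. This is also equivalent to its holding along some real sequence $\varepsilon_i\downarrow0$. We call this *transfer*. The functions $l^j$ and $G^k$ are definable in $\mathbb R_{\rm an}$.

*Proof of Theorem 5. Step 1: The formal game.* Let $\mathcal Z(\mathbb K)$ be defined over $\mathbb K$ by the inequalities of $\mathcal Z$. By Fact B, applied on finitely many boxes, the function
$$\hat T(v,z)=\sum_{j\ge0}t^jl^j(v,z)$$
is definable on $\mathcal Z(\mathbb K)^2$. Each $l^j$ is bounded and Lipschitz with real constants, and by Fact C this remains true over $\mathbb K$. So $\hat T$ is Lipschitz. The gap $\hat G(z)=\max_v\hat T(v,z)-\hat T(z,z)$ therefore exists, and is definable and Lipschitz. For real constants $C_k$,
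$$|\hat G(z)-G^k(t,z)|\le C_kt^{k+1},\qquad |G_N(z)-G^k(1/N,z)|\le C_kN^{-k-1}.\tag{9}$$

Let $\hat{\mathcal E}$ be the zero set of $\hat G$. Since $\mathcal E_N\neq\emptyset$, the inequality $\min_zG^k(\varepsilon,z)\le\varepsilon^k$ holds at $\varepsilon=1/N$ for large $N$. Transfer and (9) give $\min\hat G\le2t^k$ for every $k$. Hence $\hat{\mathcal E}\ne\emptyset$. Let $\mathcal S'\subseteq\mathcal Z$ be the set of constant terms of the points of $\hat{\mathcal E}$.

*Step 2: Formal equilibria give approximate equilibria.* Let $\hat z\in\hat{\mathcal E}$ have constant term $z$. Let $\hat z_k$ be the finite sum of its terms with exponent at most $k+1$. The sign of a series is that of its leading term, so truncation preserves weak affine inequalities with real coefficients. Hence $\hat z_k\in\mathcal Z(\mathbb K)$.

By (9) and the Lipschitz bound, $G^k(t,\hat z_k)\le Ct^{k+1}$. By transfer, for small real $\varepsilon>0$,
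$$\hat z_k(\varepsilon)\in\mathcal Z,\qquad G^k(\varepsilon,\hat z_k(\varepsilon))\le C\varepsilon^{k+1}.\tag{10}$$
Thus $z\in\mathcal S^k$ for every $k$. By (9), the points $\hat z_k(1/N)$ lie in $\mathcal E_N(N^{-k})$ for all large $N$, and they converge to $z$.

*Step 3: The converse for large $k$.* The set $\{z\in\mathcal Z(\mathbb K):\operatorname{dist}(z,\hat{\mathcal E})\ge t\}$ is closed, bounded and definable. If it is nonempty, $\hat G$ has a positive minimum on it. In either case there is an integer $M\ge1$ such that
$$\hat G(z)\le3t^M\quad\Longrightarrow\quad\operatorname{dist}(z,\hat{\mathcal E})<t .\tag{11}$$

Let $k\ge M$. Suppose that $z\in\mathcal S^k$, or that $z$ is a limit of points of $\mathcal E_N(N^{-k})$ along a subsequence. Fix a real $\delta>0$. In both cases, for arbitrarily small $\varepsilon$, there is $z'\in\mathcal Z$ with
$$|z'-z|\le\delta\qquad\text{and}\qquad G^k(\varepsilon,z')\le2\varepsilon^k .$$
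By transfer, such a $z'$ exists over $\mathbb K$ at $\varepsilon=t$. Then (9) and (11) give $\operatorname{dist}(z,\hat{\mathcal E})\le\delta+t$. Since $\delta$ is arbitrary, this distance is zero or infinitesimal. It is attained, so $z\in\mathcal S'$.

Hence $\mathcal S^k=\mathcal S'=\mathcal S$ for $k\ge M$. Steps 2 and 3 also show that the lower and upper limits of the sets $\mathcal E_N(N^{-k})$ both equal $\mathcal S$. As $\mathcal Z$ is compact, $\mathcal S$ is compact and the convergence holds in $d_H$. ∎

## Appendix C. Proof of Theorem 6 and Theorem 7

We use two standard results.

**Fact D** (Trivialization [24, Chapter 9]). *Given a continuous definable map in an o-minimal structure and finitely many definable subsets of its domain, the target has a finite definable partition with the following property. Over each part, the map is definably homeomorphic to a product projection, compatibly with the given subsets.*

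**Fact E** (Łojasiewicz inequality [29]). *Let $f,g$ be continuous on a compact set and definable in a polynomially bounded o-minimal structure on $\mathbb R$. If $g$ vanishes wherever $f$ does, then $|g|^M\le C|f|$ for some $M$ and $C$.*

*Proof of Theorem 6.* Let $G(\varepsilon,z)$ be the gap of the function $T$ of Theorem 4, and let $\mathcal E[\varepsilon]=\{z:G(\varepsilon,z)=0\}$. The function $G$ is continuous and definable, and $\mathcal E[1/N]=\mathcal E_N$.

For part 1, apply Fact D to the projection $(0,\varepsilon_0]\times\mathcal Z\to(0,\varepsilon_0]$. As subsets, take $\{G=0\}$ and the products of $(0,\varepsilon_0]$ with the faces of $\mathcal Z$. One part of the partition contains an interval $(0,\varepsilon_1]$. On this interval we obtain homeomorphisms $h_\varepsilon$ of $\mathcal Z$, jointly continuous in $(\varepsilon,z)$, which preserve each face and satisfy $h_\varepsilon(\mathcal E[\varepsilon_1])=\mathcal E[\varepsilon]$. For $N,N'\ge1/\varepsilon_1$, the required map is $h_{1/N'}\circ h_{1/N}^{-1}$.

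For part 2, note that these sets $\mathcal E[\varepsilon]$ are all nonempty, since $\mathcal E_N$ is. The definable function
$$g(\varepsilon,z)=\varepsilon\operatorname{dist}(z,\mathcal E[\varepsilon])=\varepsilon\min_{w\in\mathcal E[\varepsilon_1]}|z-h_\varepsilon(w)|,\qquad g(0,z)=0,$$
is continuous on $[0,\varepsilon_1]\times\mathcal Z$. It vanishes wherever $G$ does. Fact E gives $g^M\le CG$, which is part 2. Since $g$ is bounded, we may increase $M$ so that it also serves in Theorem 5.

For part 3, fix $z\in\mathcal Z$. The function $\operatorname{dist}(z,\mathcal E[\varepsilon])$ is bounded and definable, so it has a limit as $\varepsilon\downarrow0$. These functions are 1-Lipschitz in $z$, so the convergence is uniform. Hence $\mathcal E[\varepsilon]$ converges in $d_H$ to a compact definable set $\mathcal E_\infty$. The distance $d_H(\mathcal E[\varepsilon],\mathcal E_\infty)$ is definable and tends to zero. By Fact A, it is $O(\varepsilon^a)$ for some $a>0$.

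For $k>M$, part 2 gives $d_H(\mathcal E_N,\mathcal E_N(N^{-k}))\le CN^{1-k/M}\to0$. Theorem 5 then identifies $\mathcal E_\infty$ with $\mathcal S=\mathcal S^M$.

For part 4, Appendix B provides $\hat z=z+\sum_{j\ge1}a_jt^{j/q}\in\hat{\mathcal E}$. By (9), (10) and part 2,
$$\operatorname{dist}(\hat z_k(1/N),\mathcal E_N)=O\big(N^{1-(k+1)/M}\big).$$
Also, $|\hat z_k(1/N)-\hat z_j(1/N)|=O(N^{-j-1})$ for $j\le k$. Given $n$, take $k=M(n+2)$. We obtain a threshold $N_n$ and, for $N\ge N_n$, points $z^n(N)\in\mathcal E_N$ with
$$|z^n(N)-\hat z_j(1/N)|\le N^{-j}\qquad\text{for all }j\le n .$$
Take the $N_n$ strictly increasing, and set $z(N)=z^n(N)$ for $N_n\le N<N_{n+1}$. This sequence has the stated expansion. ∎

*Proof of Theorem 7.* For fixed $z$, the set $\{\varepsilon>0:G(\varepsilon,z)=0\}$ is a finite union of points and intervals. So (i) and (ii) are equivalent.

For each vertex $v$ of $\mathcal Z$, consider $T(\varepsilon,z,z)-T(\varepsilon,v,z)$. Its expansion has coefficients $d_{v,j}(z)=l^j(z,z)-l^j(v,z)$. If they all vanish, then by Fact A the function is zero for small $\varepsilon$. Otherwise it eventually has the sign of its first nonzero coefficient. Hence (ii) holds if and only if $(d_{v,j}(z))_{j\ge0}$ is lexicographically nonnegative for every vertex $v$.

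Near each point of $\mathcal Z$, all the $d_{v,j}$ are holomorphic on a common polydisc. A decreasing sequence of complex analytic subsets of a polydisc is eventually constant on each compact subset. Apply this to the sets $\{d_{v,0}=\dots=d_{v,k}=0\}$, over a finite cover of $\mathcal Z$. We obtain $M_0$ such that, for every $z\in\mathcal Z$ and every vertex $v$, the vanishing of $d_{v,0}(z),\dots,d_{v,M_0}(z)$ forces all $d_{v,j}(z)$ to vanish.

So (ii) holds exactly when $(l^0,\dots,l^{M_0})(z,z)$ is lexicographically at least $(l^0,\dots,l^{M_0})(v,z)$ for every vertex $v$. By linearity, this is equivalent to the same inequality for every $v\in\mathcal Z$, which is (iii). ∎

## Appendix D. Proof of Theorem 8

*Proof.* The coupled game is finite and symmetric, and has perfect recall. By Nash's theorem for symmetric games and Kuhn's theorem, $\mathcal E_N\neq\emptyset$. It remains to verify Definition 3. We use the usual finite-size expansion (compare [19]) and keep track of the domains of its coefficients.

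Include each user's history in its state, and put $\varepsilon=1/N$. Let $s$ be the state-action pair of the user playing $v$, and let $m$ be the empirical distribution of the other $N$ pairs. Then $(s,m)$ is a Markov chain, and $\mu=(m+\varepsilon\delta_s)/(1+\varepsilon)$.

Given $(s,m)$, the next values $s'$ and $m'$ are independent. The law of $s'$ is analytic in $(\varepsilon,m,v)$. The vector $m'$ is the average of $N$ independent indicator vectors. For each pair $u$, exactly $Nm(u)$ of them come from users in $u$ and have a common law which is analytic in $(\varepsilon,m,z)$. A cumulant of $m'$ of order $j$ is therefore $\varepsilon^{j-1}$ times an analytic function. A central moment of order $j$ is a sum of products of at most $j/2$ cumulants, so it is $\varepsilon^{\lceil j/2\rceil}$ times an analytic function.

Let $\Phi=\mathbb E[m'\mid s,m]$. Let $f(s,m,v,z)$ be holomorphic in $(m,v,z)$ on a neighborhood of the compact set of their real values. Taylor's formula gives, uniformly,
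$$\mathbb E[f(s',m',v,z)\mid s,m]=\sum_{s'}\mathbb P(s'\mid s,m)\sum_{|\gamma|\le2k+1}\frac{\partial_m^\gamma f(s',\Phi,v,z)}{\gamma!}\,\mathbb E[(m'-\Phi)^\gamma\mid s,m]+O(\varepsilon^{k+1}).$$

Expand the right side at $\varepsilon=0$. Each coefficient is a polynomial in $(m,v,z)$, in derivatives of the $P_n$ at $m$, and in derivatives of $f$ at $\Phi|_{\varepsilon=0}$. All coefficients are thus holomorphic on one neighborhood, which depends only on the domain of $f$ and on the data of the game.

Conditional expectation does not increase uniform errors. Hence it preserves the property of having a uniform expansion whose coefficients are holomorphic on a common neighborhood. Each reward $r_n(s,\mu)$ has this property. Backward induction over the finitely many slots, with the initial sampling as a last step, shows that $T_N$ has it too. Theorem 5 now applies. ∎
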